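# Causal inference with limited resources: the marginal value of supply under a fixed, unmeasured priority

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarce treatments are often allocated by a judgment of need that is never recorded. Treated and untreated patients then differ in unknown ways, and the effect of changing the supply appears impossible to learn without an experiment or an instrument. Here we show that competition for treatment can itself remove this confounding. We consider a single waiting list with Poisson arrivals and a stable case mix. Each patient has a fixed, unmeasured priority, and each treatment unit goes to one of the $r$ highest-priority patients. For $r=1$, we find an observable subset of recipients that is distributed exactly like the treated survivors of a trial that randomizes waiting time. Under steady supply, bounded hazards and Lipschitz conditions, we then estimate the restricted survival time gained per additional unit, using the records of recipients alone. With $n$ listings per unit time and a sufficiently long observation window $T$, the error is of order $n^{-1/4}T^{-1/2}+(r^2/n)^{1/3}$. This is the minimax rate when $r^4T^3\le\sqrt n$. For fixed, sufficiently large $T$, the minimax error vanishes if and only if $r=o(\sqrt n)$.

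## 1. Introduction

A policy maker who can obtain more of a scarce treatment wants to know how much survival the extra units would buy. Sarvet et al. [1] posed this question for waiting lists and introduced proportionally-representative interventions, which rescale treatment probabilities to meet a resource constraint. Their identification result requires that the confounders be measured. So does related work on optimal constrained regimes [2], on clusters of competing patients [3], and on designed markets [4]. This requirement is hard to defend under triage, whose purpose is to select patients by prognosis, often using information that no registry contains.

Two alternatives are well developed. If the priority score is recorded, a regression discontinuity design compares patients on the two sides of the cutoff [5, 6]. If a lottery or another instrument is available, it can identify effects on marginal recipients and the value of capacity [7–10]. Closest to our setting, Lee et al. [11] show that exogenous arrival times create a natural experiment in a priority queue, when queue assignment is randomized on the basis of recorded covariates.

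We study a list with no recorded score, no recorded confounders and no lottery. Even the supply may be deterministic. Chance variation in arrivals moves the treated fraction by only about $n^{-1/2}$, which is no more than the sampling error of a population mean. Nevertheless, the order in which patients are treated contains enough information.

To see why, suppose that priorities are fixed and strictly followed, and that a patient waits through a whole month and is then treated. Anyone listed during that month who is still waiting ranks below this patient, and hence below every recipient of that month. These patients have all undergone the same selection, whether they were listed early in the month or late. If subsequent recipients include fewer early than late arrivals, the only systematic explanation is that the early arrivals had more time to die. The waiting times of the *treated* therefore reveal survival *without* treatment.

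We turn this observation into an exact identity (Theorem 1), an estimator of the marginal value of supply that tolerates confounded departures from the priority order (Theorem 2), and lower bounds (Theorem 3). The results require stable Poisson arrivals and a priority that is fixed at listing. The rates also require the regularity conditions of Section 4.3. To our knowledge, this is the first method that estimates the value of supply from one such list when the priority is entirely unobserved.

Several ingredients have precedents. Recovering a survival curve from elapsed durations is the idea of the current duration design [12]. Multiplying ratios across overlapping windows is the idea of the Lynden-Bell estimator for truncated data [13]. Critical behaviour at the cutoff of a continuous-priority queue is known [14]. Inoue et al. [15] estimate customers' patience from served customers alone, in a first-come, first-served queue.

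## 2. Data Structure

A list opens at a time $-T_0\le-1$. Each patient has a listing time $s$ and three further variables:

- a priority $U$, where small values are served first;
- other characteristics $V$, which may include an entire health trajectory;
- a time $D$ from listing to death without treatment.

The outcome $Y$ is survival time from listing, restricted to a horizon $K$. We choose the time unit so that $K=1/4$. Let $Y^w$ be the potential outcome under treatment after a wait $w$, so that $Y^w=D\wedge K$ if $D\le w$. When a living patient is treated after a wait $w$, the outcome is drawn independently from a law that depends only on $(w,U,V)$. We write $\bar y(w,U,V)$ for its mean.

Treatment units arrive at times $t_1<t_2<\cdots$ and cannot be stored. A patient waits until treatment or death, and $A$ denotes the wait of a recipient.

The registry covers patients listed in $[0,T]$ and follows them to time $T+1$. It records listing times, unit times, treatment times, deaths on the list and outcomes. It records neither $U$ nor $V$. Define

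$$S(w\mid u)=P(D>w\mid U=u),\qquad \mu_0(u)=\int_0^K S(w\mid u)\,dw,\qquad \mu_1(u)=E[Y^0\mid U=u].$$

## 3. Supply interventions

Suppose that patients arrive at rate $n$ and units at rate $\rho n$, where $0<\rho<1$. We consider interventions that change $\rho$ and leave the priorities in place. The mean outcome is

$$\Psi_n(\rho)=(nT)^{-1}E\sum_{i:\,s_i\in[0,T]}Y_i .$$

Throughout, $c$ and $C$ are positive constants that depend only on $\rho$ and on the bound $H$ of Section 4.3. A subscript $T$ indicates further dependence on $T$.

**Proposition 1.** *Under the conditions of Sections 4.1–4.3, if $r^2\le n$ and $T\ge1$, then $|\Psi_n(\rho)-\Psi(\rho)|\le Cn^{-1/2}$, where*

$$\Psi(\rho)=\int_0^\rho\mu_1(u)\,du+\int_\rho^1\mu_0(u)\,du .$$

The proof is in Appendix B. Our estimand is

$$\theta=\Psi'(\rho)=\mu_1(\rho)-\mu_0(\rho).$$

In words, $\theta$ is the restricted survival time that a large list gains per additional unit, after all reallocation. It is a marginal treatment effect in the sense of [7]. Changing the supply by $\delta$ changes $\Psi$ by $\theta\delta+O(\delta^2)$.

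The same parameter governs a question with two treatment types, as in [1]. Suppose that each unit is independently of an inferior type with probability $p$, that allocation ignores type, and that Section 4.3 holds for each type. The derivative of $\Psi$ with respect to the inferior supply is then $\theta+(1-p)\gamma$. Here $\gamma$ is the mean effect of inferior versus superior treatment among patients with $U\le\rho$. Type is randomized among recipients, so only $\theta$ is subject to confounding.

## 4. Identification

We use the following conditions in place of exchangeability and positivity.

### 4.1. Stable arrivals

Listing times form a Poisson process of rate $n$. The triples $(U,V,D)$ are independent and identically distributed, and independent of the listing times. The priority has a continuous distribution, which we normalize to be uniform on $(0,1)$. The unit times are independent of the patients.

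### 4.2. Fixed priority

The *shortlist* for a unit consists of the $r$ waiting patients with the smallest $U$. The unit goes to one of them. If fewer than $r$ patients are waiting, all are shortlisted and the unit may also be discarded.

The choice within the shortlist is unknown to the analyst. It may depend in any way on the unit times, on independent randomization, and on the listing times, $U$, $V$ and past events of patients shortlisted so far. It cannot foresee deaths except through $(U,V)$.

Thus $r=1$ is strict priority. Larger $r$ permits refusals and clinical overrides that depend on unmeasured, time-varying health.

### 4.3. Regularity

Units arrive at rate $\rho n$, either as a Poisson process or at equal spacings. For some $H\ge2$:

1. the hazard of $D$ given $(U,V)$ is at most $H$;
2. $|\bar y(w,U,V)-\bar y(0,U,V)|\le Hw$;
3. $\mu_1(u)$, and $S(w\mid u)$ for each $w\le1$, are $H$-Lipschitz in $u$.

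The last condition is a quantitative form of the continuity assumption of a regression discontinuity design.

### 4.4. Identification formulae

Fix a scale $a>0$. Consider the *periods* $(v,v+a/8]$, where $v$ is a multiple of $a/8$ and $a\le v\le T-a/8$. A *sentinel* for a period is a patient listed in $[0,v-a]$ and treated in the period. A unit and its recipient are *certified at scale $a$* if at least $r$ sentinels were treated earlier in the same period. Certification can be read from the dates of recipients.

**Theorem 1.** *Assume Sections 4.1 and 4.2 with $r=1$. For every $n$, $T$ and $a$ there is a function $\omega\ge0$ such that*

$$E\sum_{\text{certified recipients}}\phi(A,V,Y)=n\int_0^1\omega(u)\int_{a/8}^{a}E\big[\phi(w,V,Y^w)\,1\{D>w\}\mid U=u\big]\,dw\,du$$

*for every bounded $\phi$ that vanishes when its first argument is outside $[a/8,a]$.*

The proof is in Appendix A. The essential point is that $\omega$ does not depend on $w$.

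In words, imagine a trial that enrolls patients whose priority has density proportional to $\omega$, assigns each a uniformly random wait in $[a/8,a]$, and treats those still alive. Certified recipients with waits in this range, whenever they occur with positive probability, have the law of the treated patients in that trial. This holds at every list size and for any dependence between priority and prognosis.

In particular, their waits have a density $f$ proportional to the trial population's untreated survival curve. Let $\eta(w)$ be their mean outcome given $A=w$. For almost all $w<w'\le K$ in this range with $f(w)>0$, the causal effect of delay in the trial population is

$$E_\omega[Y^{w'}-Y^w\mid D>w]=\frac{f(w')\{\eta(w')-w'\}-f(w)\{\eta(w)-w\}+\int_w^{w'}f}{f(w)} .$$

This follows from $Y^w=D\wedge w+(Y^w-w)1\{D>w\}$.

## 5. Estimation of the Marginal Value of Supply

Each scale reveals the survival curve on one range of waits, up to an unknown factor. We link overlapping ranges and fix the factor at the shortest waits, where survival is nearly one.

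Suppose that $n$ and $r$ are known and that $r\le\sqrt n/64$. Put

$$\beta=(r^2/n)^{1/3}\le 1/16,\qquad a_k=2^{-k},$$

and choose $L$ so that $\beta\le a_L<2\beta$. Let $\phi_k$ be the piecewise linear tent that equals one at $a_k/2$ and vanishes outside $(a_k/4,a_k)$. Let $\kappa$ equal one below $K-\sqrt\beta$, equal zero above $K+\sqrt\beta$, and be linear in between. Write $N_k(\phi)$ for the sum of $\phi(A)$ over recipients certified at scale $a_k$. Write $N^Y$ for the sum of $\phi_L(A)Y$ over recipients certified at scale $a_L$.

### 5.1. Estimation algorithm

1. Set $\hat I_L=\int\phi_L=3a_L/8$.
2. For $k=L-1,\dots,0$, set $\hat I_k=\hat I_{k+1}N_k(\phi_k)/N_k(\phi_{k+1})$.
3. Compute
$$\hat\mu_0=\sum_{k=0}^L\hat I_k\,\frac{N_k(\kappa\phi_k)}{N_k(\phi_k)},\qquad \hat\mu_1=\frac{N^Y}{N_L(\phi_L)} .$$
4. Let $\hat\theta$ be $\hat\mu_1-\hat\mu_0$, truncated to $[-K,K]$. If a denominator is zero, set $\hat\theta=0$.

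**Theorem 2.** *Assume Sections 4.1–4.3, with $r\le\sqrt n/64$ and $T\ge10$. For every $z>0$,*

$$P\Big(|\hat\theta-\theta|>z\big\{n^{-1/4}T^{-1/2}+(r^2/n)^{1/3}\big\}\Big)\le\frac Cz+\frac CT .$$

The proof is in Appendix C. The term $C/T$ bounds the chance that the window contains too few certified recipients. Any fixed confidence level is therefore reached with a window whose length does not grow with $n$.

## 6. Limits to Estimation

Fix $n,T,r,\rho,H$ and the type of supply process. Let $\mathcal R$ be the infimum of those $e$ for which some estimator satisfies $P(|\hat\theta-\theta|>e)\le1/4$ under every model obeying Sections 4.1–4.3. Here the estimator may use the whole registry, including untreated patients.

**Theorem 3.** *For $n\ge8$, $T\ge1$ and $r\ge1$,*

$$\text{(a)}\quad\mathcal R\ge c\,n^{-1/4}T^{-1/2},\qquad\qquad\text{(b)}\quad\mathcal R\ge c_T\min(1,r/\sqrt n).$$

The proof is in Appendix D. Theorems 2 and 3 together give the following.

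**Corollary 1.** *There is a constant $T_*=T_*(\rho,H)$ with the following properties.*

1. *If $T\ge T_*$ and $r^4T^3\le\sqrt n$, then $c\,n^{-1/4}T^{-1/2}\le\mathcal R\le C\,n^{-1/4}T^{-1/2}$.*
2. *For fixed $T\ge T_*$ and $n\to\infty$, we have $\mathcal R\to0$ if and only if $r/\sqrt n\to0$.*

In the first regime, a registry of $nT$ patients is worth as much, in order of magnitude, as a trial of $\sqrt n\,T$ marginal patients. Adding the records of untreated patients cannot improve this rate.

## 7. Conclusion

On a list with stable arrivals and a fixed priority, the marginal value of supply can be estimated without measuring the priority or any confounder. The allocator may choose among the top $o(\sqrt n)$ patients on the basis of unmeasured health, and this allowance cannot be enlarged.

The fixed priority is a substantive restriction. It describes triage performed once, at listing. It does not describe first-come, first-served lists, or the liver list analysed in [1], where scores are updated. Some such restriction is needed. The proof of Theorem 3(b) shows that unrecorded demotions of a small fixed fraction of patients already prevent consistent estimation in a fixed window.

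Our estimand concerns small changes in supply, and we make no claim about abolishing a large share of it. We have not derived a limit distribution for $\hat\theta$. For fixed $T$ and $n^{1/8}\ll r\ll\sqrt n$, our upper and lower bounds differ, and the exact rate remains open.

## Appendix A: Proof of the identification formula

Define the *reach* $R_j$ of unit $j$ as the largest $U$ on its shortlist, with $R_j=1$ if fewer than $r$ patients are waiting. Section 4.2 gives three facts.

- **(P1)** The recipient has $U\le R_j$, and there is a recipient if $R_j<1$.
- **(P2)** Just after unit $j$, at most $r-1$ waiting patients have $U\le R_j$.
- **(P3)** For $u<1$, we have $R_j>u$ exactly when unit $j$ finds fewer than $r$ waiting patients with $U\le u$.

Let $M(s,t)=\max\{R_j:s<t_j\le t\}$, with $\max\emptyset=0$. A patient listed at $s<t_j$, whether alive or dead, is *reached* by unit $j$ if $M(s,t_j-)<U\le R_j$. A patient is reached at most once. Being reached while alive is the same as being shortlisted for the first time.

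**Lemma 1.** *Let $f_j(s,u,V,D)$ be uniformly bounded functions that vanish for $t_j>T+1$. Suppose that $f_j$ is determined by the unit times and the recipients before unit $j$. Then*

$$\sum_j\sum_{i\text{ reached by }j}f_j(s_i,U_i,V_i,D_i)\;-\;n\sum_j\iint_{s<t_j,\;M(s,t_j-)<u\le R_j}E[f_j(s,u,V,D)\mid U=u]\,du\,ds$$

*has mean zero, where the inner expectation is over $(V,D)$ only. Its variance is the expectation of the second term, the compensator, with $f_j^2$ in place of $f_j$.*

*Proof.* Condition on the unit times and the allocator's randomization, and uncover the patients as follows. At unit $j$, raise $u$ from zero. Uncover each patient of priority $u$ listed before $t_j$, together with $(V,D)$, unless that patient is already uncovered. Stop when there are $r$ waiting patients with $U\le u$, or when $u=1$.

This procedure determines the shortlist, and the allocator uses only uncovered information. The region newly uncovered at unit $j$ is the domain of integration above. Between successive discoveries, the region grows continuously, in a way determined by the past. By the independence of a Poisson process on disjoint sets, the discoveries form a marked point process whose compensator is the intensity measure of the uncovered region. The two claims are the mean and isometry formulas for its compensated integral. ∎

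For the period starting at $v$, let $\tau$ be the treatment time of the $r$th sentinel, or $v+a/8$ if there are fewer than $r$. Put

$$u_v^-=M(v,\tau),\qquad u_v^+=M(v,v+a/8).$$

**Lemma 2.** *If the period contains a certified unit, then $u_v^-\ge M(v-a,v)$. Further, let $\psi(w,U,V)$ be bounded and vanish for $w\notin[a/8,a]$. The sum of $\psi(t_j-s,U,V)$ over patients reached alive by certified units $j$ has compensator*

$$n\sum_v\int_{u_v^-}^{u_v^+}\!\int E[\psi(w,u,V)1\{D>w\}\mid U=u]\,dw\,du. \tag{1}$$

*Proof.* Take any unit $l$ in $(v-a,v]$. The first $r$ sentinels were all waiting just after it. By (P2), one of them has $U>R_l$. By (P1), that sentinel has $U\le u_v^-$. This proves the first claim.

Now let $j$ be certified and suppose $t_j-s\in[a/8,a]$. Then $s\in(v-a,v]$, so

$$M(s,v)\le u_v^-\le M(v,t_j-).$$

Hence $M(s,t_j-)=M(v,t_j-)$, which does not depend on $s$. In Lemma 1, unit $j$ therefore contributes the integral in (1) taken over $M(v,t_j-)<u\le M(v,t_j)$. These intervals partition $(u_v^-,u_v^+]$. ∎

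*Proof of Theorem 1.* When $r=1$, the patients reached alive are exactly the recipients. Certification is determined before the recipient's outcome is drawn, so we may replace $\phi$ by its conditional mean given $(A,U,V)$. Taking expectations in (1) gives the result, with $\omega(u)=\sum_vP(u_v^-<u\le u_v^+)$. ∎

## Appendix B: The reach of treatment units

For $u<1$, let $Q_u(t)$ be the number of waiting patients with $U\le u$. Let $X_u(t',t]$ be the number of listings with $U\le u$ in $(t',t]$, minus the number of units in $(t',t]$. To define $X_u$ on all intervals, we extend the listing and supply processes to the whole past.

After the last unit that finds $Q_u<r$, every unit goes to a patient with $U\le u$. Therefore

$$Q_u(t)\le r+\sup_{t'\le t}X_u(t',t]. \tag{2}$$

If $M(s,t)\le u$, then $0\le Q_u(t)\le Q_u(s)+X_u(s,t]$. By (2),

$$M(s,t)\le u\quad\Longrightarrow\quad\sup_{t'\le s}X_u(t',t]\ge-r. \tag{3}$$

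For $0<x<\rho$, $b_0\ge0$ and real $y$, we also have

$$P\Big(\sup_{b\ge b_0}X_{\rho-x}(t-b,t]\ge y\Big)\le2\exp(-xy/4-nb_0x^2/8). \tag{4}$$

To see this, put $\lambda=x/4$ and note that

$$(\rho-x)(e^\lambda-1)+\rho(e^{-\lambda}-1)\le-\lambda x+\tfrac32\lambda^2\le-x^2/8 .$$

Under Poisson supply, $\exp\{\lambda X_{\rho-x}(t-b,t]+nbx^2/8\}$ is thus a supermartingale in $b$, and the maximal inequality applies. Under equal spacing, bound the number of units below by $\rho nb-1$. The same argument then applies at the cost of a factor $e^\lambda\le2$.

For a lower bound on $Q_u$, attach an independent Poisson clock of rate $H$ to each position in the queue of patients with $U\le u$. A ring kills the occupant with probability equal to the occupant's current hazard divided by $H$. This reproduces the law of the list, because the allocator cannot foresee deaths. Let $Z$ count the rings of the first $\ell$ clocks. Then, for $-T_0\le t_0\le t$,

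$$Q_u(t)\ge\min\Big\{(X_u-Z)(t_0,t],\;\ell+\inf_{t_0\le t'\le t}(X_u-Z)(t',t]\Big\}. \tag{5}$$

This is immediate if $Q_u(t)>\ell$. Otherwise, go back to the last time after $t_0$ at which $Q_u$ fell from $\ell+1$ to $\ell$, or to $t_0$ if there is none. Since that time, every death has been counted by $Z$, and each unit has removed at most one patient.

**Lemma 3.** *Let $0<a\le1$, $r^2\le na$ and $x>0$. Then*

$$P\{M(s,s+a)<\rho-x\}\le Ce^{-cnax^2}\quad\text{for } s\ge-T_0,$$

$$P\{M(s,s+a)>\rho+x\}\le Ce^{-cnax^2}\quad\text{for } s\ge a-T_0 .$$

*In particular, $E\{M(s,s+a)-\rho\}^2\le C/(na)$ for $s\ge0$.*

*Proof.* Put $z=x\sqrt{na}$, so that $xr\le z$. By (3) and (4), the first probability is at most $2\exp(z/4-z^2/8)$.

For the second, we may assume that $u=\rho+x<1$ and, by enlarging $C$, that $z\ge16H$. Take $\ell=\lfloor nax/(2H)\rfloor$ and $t_0=s-a$. Then $\ell-r\ge nax/(4H)$, and $X_u-Z$ has drift at least $nx/2$.

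Let $G$ be the largest absolute deviation of $(X_u-Z)(t_0,t]$ from its linear drift for $t\le s+a$. By (5), $Q_u\ge\ell-2G$ on $[s,s+a]$. If $M(s,s+a)>u$, then (P3) gives $G\ge nax/(8H)\ge2$.

Up to a rounding error of at most one, the deviation is a signed sum of centered Poisson processes of total rate at most $3n$, run for time $2a$. Since $x\le1$, Bernstein's maximal inequality gives the bound. ∎

*Proof of Proposition 1.* Put $x=n^{-1/2}$, and assume $x<\rho$, as otherwise the claim is trivial. Divide the patients listed in $[0,T]$ into three groups.

Those with $U\in(\rho-x,\rho]$ number $\sqrt n\,T$ in expectation.

Those with $U>\rho$ have outcome $D\wedge K$ unless they are reached within time $K$. By Lemmas 1 and 3, the expected number so reached is at most $n\int_0^TE\{M(s,s+1)-\rho\}_+\,ds\le C\sqrt n\,T$.

For those with $U\le\rho-x$, (2) and (4) give $EQ_{\rho-x}(t)\le r+8/x\le9\sqrt n$. Their waits, each truncated at $K$, therefore have expected sum at most $C\sqrt n\,T$. Up to constants, this bounds the expected number who die waiting before $K$, and the expected number still waiting at $K$. It also bounds the expected sum of $|\bar y(A,U,V)-\bar y(0,U,V)|$ over the rest.

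Adding the three contributions and dividing by $nT$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

Since $|\hat\theta-\theta|\le2K$, we may assume that $\beta$ is below a small constant depending on $(\rho,H)$. Define

$$I(\phi)=\int\phi(w)S(w\mid\rho)\,dw,\qquad \Lambda_k=na_k\sum_v(u_v^+-u_v^-),\qquad \nu_k=T\sqrt{n/a_k},$$

where the sum is over periods at scale $a_k$. In the two lemmas below, write $a=a_k$ and $m=\sqrt{na}$. Note that $m\ge r/\beta$.

**Lemma 4.** *Let $\phi$ take values in $[0,1]$, vanish outside $[a/8,a]$, and have Lipschitz constant $\operatorname{Lip}\phi$. Then*

$$E\big|N_k(\phi)-\Lambda_kI(\phi)/a\big|\le C\nu_k\big\{\nu_k^{-1/2}+r(1+a\operatorname{Lip}\phi)/m\big\}.$$

*Moreover,*

$$E\big|N^Y-\Lambda_L\mu_1(\rho)I(\phi_L)/a_L\big|\le C\nu_L(\nu_L^{-1/2}+\beta).$$

*Proof.* Let $N^\circ$ be the sum in Lemma 2 with $\psi=\phi$. A nonempty interval $(u_v^-,u_v^+]$ lies between $M(v-a,v)$ and $M(v,v+a/8)$. Lemma 3 therefore gives

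$$E(u_v^+-u_v^-)\le C/m,\qquad E\int_{u_v^-}^{u_v^+}|u-\rho|\,du\le C/m^2 .$$

There are at most $8T/a$ periods, so $E\Lambda_k\le C\nu_k$. By Lemma 1, $N^\circ$ differs from (1) by at most $C\nu_k^{1/2}$ in mean absolute value. Replacing $S(w\mid u)$ by $S(w\mid\rho)$ in (1) gives $\Lambda_kI(\phi)/a$, at an expected cost of at most $CT/a=C\nu_k/m$.

We next compare $N^\circ$ with $N_k(\phi)$ within one period. Only patients listed in $(v-a,v]$ contribute to either sum. The sums can differ for two reasons.

First, a certified recipient may have been shortlisted at or before $\tau$. Such a patient has $U\le M(v-a,\tau)=u_v^-$, and was still waiting just after the unit in $(v,\tau]$ that attained $u_v^-$. By (P2), there are fewer than $r$ such patients.

Second, a patient first shortlisted by a certified unit may not receive that unit. Call such a patient *overdue* for as long as the wait continues. Everyone overdue at time $t$ has $U\le M(v,t)$, and was waiting just after the unit that attained $M(v,t)$. By (P2), fewer than $r$ patients are overdue at any time. Consequently:

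- the total overdue time is at most $ra/8$, so delays change the sum by at most $(ra/8)\operatorname{Lip}\phi$;
- the expected number who die while overdue is at most $Hra/8$;
- fewer than $r$ remain overdue at the end of the period.

Summing over periods proves the first claim.

For the second claim, note that $r/\sqrt{na_L}\le\beta$ and, by the first claim, $EN_L(\phi_L)\le C\nu_L$. Replacing $Y$ by $\bar y(A,U,V)$ removes a martingale of variance at most $C\nu_L$. Replacing $\bar y(A,U,V)$ by $\bar y(0,U,V)$ costs at most $C\beta\nu_L$. Now repeat the argument above with $\psi=\phi_L(w)\bar y(0,U,V)$, using that for $w\le a_L$,

$$\big|E[\bar y(0,u,V)1\{D>w\}\mid U=u]-\mu_1(\rho)S(w\mid\rho)\big|\le H|u-\rho|+C\beta .\qquad∎$$

**Lemma 5.** *For $0\le k\le L$, we have $P(\Lambda_k<c\nu_k)\le Ca_k/T$.*

*Proof.* Put $x_0=\rho-3/m$, $x_1=\rho-2/m$ and $x_2=\rho-1/m$. Generate the deaths of patients with $U\le x_0$ by the clocks of Appendix B, with $\ell=\lceil4m\rceil$. Generate the other lifetimes at listing. We use only the periods starting at $v=4ai$, $i\ge1$, of which there are $B\ge T/(8a)$.

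*Step 1: a favourable event.* Set $t_0=v-3a$. Let $p(y)=(4H+4)y$ on $[0,3]$, and continue $p$ linearly to $p(25/8)=-22$. Let $\Xi_i$ indicate that the following three events all occur.

(i) $\sup_{t'\le t_0}X_{x_2}(t',t_0]\le12m$.

(ii) For every $y\in[0,25/8]$, the increments of $X_{x_0}/m$, $Z/m$ and $(X_{x_2}-X_{x_0})/m$ over $(t_0,t_0+ay]$ are within $1/4$ of $p(y)$, $4Hay$ and $2y$, respectively.

(iii) At least $2r$ patients with $U\in(x_0,x_1]$ and $D>3a$ are listed in $(v-2a,v-a]$.

By (4), event (i) has probability at least $1-2e^{-3}$. It is independent of (ii) and (iii).

As $m\to\infty$, the first process in (ii) converges to a Brownian motion with drift $-3$ and variance $2\rho$ or $\rho$. Such a process stays within any given uniform distance of $p$ with positive probability. The other two requirements in (ii) have probability tending to one, uniformly in $a\le1$. The count in (iii) is Poisson with mean at least $me^{-3H}\ge re^{-3H}/\beta$. Hence $E\Xi_i\ge c$ when $\beta$ is small.

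*Step 2: its consequence.* Suppose $\Xi_i=1$. On $[0,3]$, the process $(X_{x_0}-Z)/m$ is within $1/2$ of a line of slope at least four. By (5), $Q_{x_0}\ge3m\ge r$ throughout $[v-2a,v]$. The patients in (iii) are therefore untreated at $v$, and none dies before the period ends.

The process $X_{x_2}/m$ is within $1/2$ of $p(y)+2y$. This function is nonnegative on $[0,3]$ and equals $-15.75$ at $y=25/8$. Together with (i), this gives

$$\sup_{t'\le v}X_{x_2}(t',v+a/8]<-3m .$$

By (3), $u_v^+>x_2$.

The first unit in the period with reach above $x_1$ finds fewer than $r$ waiting patients with $U\le x_1$. So more than $r$ of the patients in (iii) were treated earlier in the period. They are sentinels, which gives $u_v^-\le x_1$. Thus $u_v^+-u_v^-\ge1/m$, and

$$\Lambda_k\ge m\sum_i\Xi_i .$$

*Step 3: concentration.* For $d\ge1$, modify $\Xi_i$ by restricting the supremum in (i) to $t'\ge t_0-7ad/8$. The modified variable is independent of $\Xi_{i-d}$. By (4), it differs from $\Xi_i$ with probability at most $2e^{-7d/64}$. The covariances are therefore summable, and $\operatorname{Var}\sum_i\Xi_i\le CB$. By Chebyshev's inequality, $\sum_i\Xi_i\ge cB$ except with probability $C/B$. Since $mB\ge\nu_k/8$, the lemma follows. ∎

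*Proof of Theorem 2.* Let $\Omega$ be the event that $\Lambda_k\ge c\nu_k$ for every $k\le L$. By Lemma 5, $P(\Omega^c)\le C/T$.

For each $k$, take the absolute errors in Lemma 4 for $\phi_k$, $\phi_{k+1}$ and $\kappa\phi_k$, and divide them by $\nu_k$. Let $\Delta$ be the sum of all these terms, together with the corresponding term for $N^Y$. Since $\operatorname{Lip}(\kappa\phi_k)\le4/a_k+\beta^{-1/2}$ and $r/\sqrt n=\beta^{3/2}$,

$$E\Delta\le C\beta+C\sum_{k=0}^L\Big\{\frac{a_k^{1/4}}{n^{1/4}T^{1/2}}+\frac{\beta^{3/2}}{a_k^{1/2}}+\beta a_k^{1/2}\Big\}\le C\big(n^{-1/4}T^{-1/2}+\beta\big).$$

We have $ca_k\le I(\phi_k)\le a_k$, because $S\ge e^{-H}$ on $[0,1]$. Also $\hat I_L=I(\phi_L)\{1+O(\beta)\}$.

Suppose that $\Omega$ holds and that $\Delta$ is below a small constant. The factor $\Lambda_k$ cancels from each ratio in the algorithm. Taking logarithms in step 2 gives, uniformly in $k$,

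$$\hat I_k=I(\phi_k)\{1+O(\Delta+\beta)\}.$$

Since $\sum_ka_k\le2$, it follows that

$$\hat\mu_0=\sum_{k=0}^LI(\kappa\phi_k)+O(\Delta+\beta),\qquad \hat\mu_1=\mu_1(\rho)+O(\Delta).$$

The tents sum to one on $[a_L/2,1/2]$, and $\kappa$ vanishes beyond $1/2$. Thus $\sum_kI(\kappa\phi_k)=I(\kappa)+O(\beta)$. The function $\kappa-1_{[0,K]}$ is odd about $K$ and supported within $\sqrt\beta$ of $K$. Since $S$ is $H$-Lipschitz in $w$, this gives $I(\kappa)=\mu_0(\rho)+O(\beta)$.

Hence $|\hat\theta-\theta|\le C(\Delta+\beta)$. By truncation, this bound also holds when $\Delta$ is not small, and so it holds on all of $\Omega$. Markov's inequality completes the proof. ∎

## Appendix D: Proof of Theorem 3

We use Le Cam's two-point bound [17]. If two data laws are within total variation $1/3$ and their parameters differ by $2e$, then every estimator errs by at least $e$ with probability at least $1/3$ under one of them.

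Take $T_0=1$, and let every treated patient survive to $K$. Define

$$g(u)=\cos\frac{\pi(u-\rho)}{1-\rho},\qquad \chi=1_{(K/2,\,3K/4]}-1_{(3K/4,\,K]} .$$

Then $g(\rho)=1$ and $\int_\rho^1g=0$. Under $P_i$, for $i=0,1$, let $D$ have conditional density

$$f_i(d\mid u)=e^{-d}+i\,\varepsilon\,g(u)\chi(d),$$

with survival function $S_i$ and hazard $h_i$. For small $\varepsilon$, both models satisfy Section 4.3. Their values of $\theta$ differ by $\varepsilon K^2/16$. The quantities $S_1/S_0-1$ and $h_1-h_0$ are $O(\varepsilon)$ and vanish outside $(K/2,K]$.

We give the analyst additional data in two stages. The first stage consists of the unit times and the listing time, priority and treatment time of every recipient up to $T+1$. The second consists of $(s,D)$ for every other patient listed in $[0,T]$. The registry is a function of these data.

### D.1. Proof of (a)

Allocate by strict priority, which is permitted for every $r$, and define reaches with $r=1$. Let $W(s,u)$ be the time from $s$ to the first later unit with reach at least $u$. Put $W=\infty$ if there is none by $T+1$.

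A feasible sequence of recipients occurs exactly when those patients exist and survive to treatment, and no other patient has $D>W(s,U)$. We use the multivariate Mecke formula [16]. For a Poisson process with intensity measure $\nu$, the event of having points at $x_1,\dots,x_k$ and no others in a set $F$ determined by them has measure $e^{-\nu(F)}\prod_j\nu(dx_j)$. The remaining points are then Poisson on the complement of $F$.

Given the unit times, the first-stage likelihood is therefore

$$\prod_jnS_i(A_j\mid U_j)\,\exp\Big\{-n\iint S_i(W(s,u)\mid u)\,du\,ds\Big\},$$

times a feasibility indicator that does not depend on $i$.

Put $q_j=(S_1/S_0)(A_j\mid U_j)$. By Lemma 1,

$$E_0\,n\iint(S_1-S_0)(W(s,u)\mid u)\,du\,ds=E_0\sum_j(q_j-1).$$

The first-stage Kullback–Leibler divergence is thus $E_0\sum_j(q_j-1-\log q_j)$. This is at most $C\varepsilon^2$ times the expected number of recipients with waits in $(K/2,K]$. By Lemma 1, that number is at most

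$$n\int_{-1}^{T+1}E_0\{M(s,s+K)-M(s,s+K/2)\}\,ds\le C\sqrt n\,T. \tag{6}$$

For the last inequality, bound the integrand by $E_0\{M(s+K/2,s+K)-\rho\}_++E_0\{\rho-M(s,s+K/2)\}_+$ and apply Lemma 3.

Given the first stage, the second stage is a Poisson process with intensity

$$\lambda_i(s,d)=n\int_{M}^1f_i(d\mid u)\,du,\qquad M=M\big(s,(s+d)\wedge(T+1)\big). \tag{7}$$

Since $|\int_M^1g|\le\min(|M-\rho|,1-M)$, we have

$$|\lambda_1-\lambda_0|\le C\varepsilon\,|M-\rho|\,|\chi(d)|\,\lambda_0 .$$

The second-stage divergence is at most $E_0\iint(\lambda_1-\lambda_0)^2/\lambda_1$, which is at most $C\varepsilon^2T$ by Lemma 3.

The total divergence is therefore at most $C\varepsilon^2\sqrt n\,T$. Take $\varepsilon=c\,n^{-1/4}T^{-1/2}$ and apply Pinsker's inequality. ∎

### D.2. Proof of (b)

Choose $C_1$ so that $|h_1-1|\le C_1\varepsilon$. Let $V\in(K/2,K]\cup\{\infty\}$ be a time from listing at which the patient is demoted. Under $P_i$, let $V$ be independent of $D$ given $U$, with hazard

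$$C_1\varepsilon1_{(K/2,K]}+1-h_i .$$

Then $P_i(V<\infty\mid U)\le C\varepsilon$, and $D\wedge V$ has hazard $1+C_1\varepsilon1_{(K/2,K]}$ under both models.

Consider first an auxiliary list that uses strict priority and ignores demoted patients. Its first-stage data have the same law under $P_0$ and $P_1$. Let $M$ and $W$ refer to this list. Lemmas 1 and 3 apply to it, with $r=1$ and lifetime $D\wedge V$. For $s\in[0,T]$, put

$$\Delta_s=\max\{|M(s,s+K/2)-\rho|,\;|M(s,T+1)-\rho|\}.$$

Covering $(s,T+1]$ by intervals of length $K/2$ shows that $E\Delta_s^2\le C_T/n$.

The second-stage intensity $\lambda_i$ is now (7) plus a contribution from patients demoted before they are reached, namely

$$n\int_0^{M}f_i(d\mid u)\,P_i\{V<W(s,u)\mid U=u\}\,du,$$

where $W$ is held fixed. The integrand vanishes for $u\le M(s,s+K/2)$. It follows that

$$|\lambda_1-\lambda_0|\le C\varepsilon ne^{-d}\Delta_s,\qquad\text{and}\qquad\lambda_0\ge ne^{-d}(1-\rho-\Delta_s).$$

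Treating the cases $\Delta_s\le(1-\rho)/2$ and $\Delta_s>(1-\rho)/2$ separately, we obtain

$$(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2\le\min\Big\{\frac{(\lambda_1-\lambda_0)^2}{\lambda_0},\,|\lambda_1-\lambda_0|\Big\}\le C\varepsilon ne^{-d}\Delta_s^2 .$$

The squared total variation distance between two Poisson processes is at most the integral of the left side. By Jensen's inequality, the two auxiliary data laws are within total variation $C_T\sqrt\varepsilon$.

Now define a rule that satisfies Section 4.2. Give each unit to the highest-priority shortlisted patient who has not been demoted. If there is none, discard the unit when that is allowed, and otherwise give it to the highest-priority patient.

This list agrees with the auxiliary list through $T+1$ unless the latter passes over at least $r$ demoted patients. Each such patient has $V<\infty$ and is reached after a wait longer than $K/2$. By Lemma 1 and the argument for (6), their expected number is at most

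$$C\varepsilon n\int_{-1}^{T+1-K/2}E\{M(s,T+1)-M(s,s+K/2)\}\,ds\le C_T\,\varepsilon\sqrt n .$$

By Markov's inequality, the two lists disagree with probability at most $C_T\varepsilon\sqrt n/r$ under either model.

The two registry laws are therefore within total variation $C_T(\sqrt\varepsilon+\varepsilon\sqrt n/r)$. This is at most $1/3$ for $\varepsilon=c_T\min(1,r/\sqrt n)$, which proves (b). ∎
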